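\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\MSE}{\mathrm{MSE}}

\begin{document}

\begin{frontmatter}

\title{How far the sampling design can improve\\ local linear and quadratic smoothing of functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $n$ independent curves with mean $m$ be recorded at the same $N$ points, and let their covariance have a kink along the diagonal, as for the Wiener process. We study the local linear estimator of $m$ and the local quadratic estimator of $m'$ on an interior interval, with a symmetric compactly supported kernel, a global bandwidth $h$, and arbitrary design points. If $h\log N\to0$, then no design, even one tailored to $m$, asymptotically beats the equidistant design with the uniform kernel throughout any subinterval. For $m'$, we find the smallest maximal risk over all designs and bandwidths when $m'''$ and $m^{(4)}$ are bounded and $Nn^{-1/5}\to\infty$. Its order is $\min\{n^{-4/5},(\log N)^{-6}+n^{-6/7}\}$. Thus the design alone can improve the usual rate $n^{-4/5}$, and it can do so exactly when $n^{-2/15}\log N\to\infty$. For the integrated risk, an explicit design with $N=n$ already gives the rate $n^{-4/5}(\log n)^{-1/5}$. For log-concave kernels, this rate is optimal among the procedures with $h\log N\to0$ whose variance remains $O(1/(nh))$.
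\end{abstract}

\end{frontmatter}

\section{Introduction}

A basic property of local polynomial smoothing is design adaptation. When a derivative of order $\nu$ is estimated by a fit of order $p$ with $p-\nu$ odd, the design density does not enter the leading term of the bias \cite{f92,fg96}. Under independent errors the design is therefore chosen to distribute the variance well; see \cite{cht98}. Bias is reduced by other means, such as the skewed local linear fits of Choi and Hall \cite{ch98}. Design-weighted fits are analysed in \cite{ea09}, and bias reduction for derivatives in \cite{cb26}.

For functional data, the bias and variance of kernel estimators were expanded by Hart and Wehrly \cite{hw86}. Benhenni and Degras \cite{bd11} treated local polynomial estimators of all orders, on designs generated by a fixed density $f$. Their variance expansion is free of $f$, so the design can be used entirely to reduce the bias. For $p-\nu$ even, they found a density, depending on $m$, that removes the leading bias. For $p-\nu$ odd, their expansion does not involve $f$ at all, and they left the optimization open.

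Later work has taken two directions. Benelmadani, Benhenni and Louhichi \cite{bbl18} optimize a discretization term in the variance of a kernel estimator, again over fixed densities. Minimax rates over all estimators are obtained in \cite{cy11,bhh23} for the mean, and nearly sharp ones in \cite{bh25} for its derivatives. Neither type of result says how much a given smoother can gain from its design. Expansions for a fixed density exclude designs that vary on the scale of the bandwidth. Minimax bounds do not apply to a single function $m$, and on smooth classes they lie below the usual rate of a low-order fit.

In this paper we optimize over arbitrary sets of $N$ points. We consider the two estimators with $p-\nu$ odd that appear in Corollary 4 and in the simulations of \cite{bd11}, namely $(\nu,p)=(0,1)$ and $(1,2)$. The covariance has a kink on the diagonal, the risk is measured on an interior interval, and the bandwidth is constant on that interval.

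First, we prove a lower bound, with a sharp constant, for each fixed $m$ and every design with $h\log N\to0$. Near any point where $m^{(p+1)}\neq0$, there is a point at which the risk is asymptotically at least that of the equidistant design with the uniform kernel and its best bandwidth.

Second, we show for the estimator of $m'$ that this barrier can be broken, and we determine at what price. Over functions with bounded third and fourth derivatives, the best maximal risk remains of order $n^{-4/5}$ until $\log N$ reaches $n^{2/15}$. It then decreases like $(\log N)^{-6}$ and settles at $n^{-6/7}$.

Third, we construct designs of polynomial size, independent of $m$ and of the covariance, that lower the integrated risk for $m'$ by a factor $(\log N)^{1/5}$. Hence no fixed density is rate-optimal for that criterion. The factor is best possible when the kernel is log-concave, $h\log N\to0$, and the variance keeps its usual order.

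Section 2 describes the model and the estimators. The results are stated in Section 3 and discussed in Section 4. The Appendix contains the proofs.

\section{Local polynomial regression on an arbitrary design}

The observations are
\[
Y_i(x_j)=m(x_j)+\varepsilon_i(x_j),\qquad i=1,\dots,n,\quad j=1,\dots,N,
\]
where the $\varepsilon_i$ are independent centered processes with a common covariance $\rho$. A \emph{design} is any nonrandom set $D$ of points $0\le x_1<\dots<x_N\le1$. It may depend on $n$, $h$, $m$ and $\rho$. We say that $D$ is \emph{generated} by a positive density $f$ if $\int_0^{x_j}f=(j-1)/(N-1)$ for all $j$.

Write $\bar Y_j=n^{-1}\sum_iY_i(x_j)$. The estimator $\hat m_\nu(x)$ is the $\nu$th derivative at $x$ of the polynomial $P$ of degree at most $p$ that minimizes
\[
\sum_{j=1}^N\big(\bar Y_j-P(x_j)\big)^2K\Big(\frac{x_j-x}{h}\Big).
\]
Throughout, $\nu\in\{0,1\}$ and $p=\nu+1$. We put
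\[
\MSE_\nu(x)=\E\big(\hat m_\nu(x)-m^{(\nu)}(x)\big)^2 .
\]

Fix a compact interval $I\subset(0,1)$ of length $|I|>0$. A pair $(D,h)$ is \emph{admissible} if $0<h\le\min\{|I|,\mathrm{dist}(I,\{0,1\})\}$ and each window $(x-h,x+h)$, $x\in I$, contains at least $p+1$ design points. The second requirement only says that the fit is uniquely defined on $I$.

\section{Asymptotic study}

\subsection{A lower bound for all designs}

We work under two assumptions.
\begin{enumerate}
\item[(A1)] $K$ is an even probability density, Lipschitz on $\mathbb R$, positive on $(-1,1)$ and zero elsewhere.
\item[(A2)] $\rho$ is continuously differentiable on each of the closed triangles $\{s\le t\}$ and $\{s\ge t\}$ of $[0,1]^2$. The jump
\[
\alpha(x)=\rho^{(0,1)}(x,x^-)-\rho^{(0,1)}(x,x^+)
\]
is positive on $I$.
\end{enumerate}
The Wiener and Ornstein--Uhlenbeck covariances satisfy (A2). The errors need not be Gaussian. All limits are taken as $n\to\infty$, with $N$, $D$ and $h$ depending on $n$.

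\begin{thm}\label{t1}
Assume (A1)--(A2). Let $m\in C^{p+1}[0,1]$ and $\xi\in I$, with $m^{(p+1)}(\xi)\ne0$. For every sequence of admissible pairs with $h\log N\to0$, there are points $\xi_n\in I$ converging to $\xi$ with the following property.
\begin{enumerate}
\item[1.] For the local linear estimator of $m$,
\[
\liminf\ n^{4/3}\Big\{\MSE_0(\xi_n)-\frac{\rho(\xi_n,\xi_n)}{n}\Big\}\ \ge\ -\frac14\Big(\frac{3\,\alpha(\xi)^4}{m''(\xi)^2}\Big)^{1/3}.
\]
\item[2.] For the local quadratic estimator of $m'$,
\[
\liminf\ n^{4/5}\,\MSE_1(\xi_n)\ \ge\ \Big(\frac{81}{5120}\,m'''(\xi)^2\alpha(\xi)^4\Big)^{1/5}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Both constants are those obtained by minimizing the expansions of \cite[Theorem 1]{bd11} over $h$, with $f\equiv1$ and the uniform kernel. That kernel is an $L^1$ limit of kernels satisfying (A1), so no better constant is valid for all $K$.
\end{rem}

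The proof rests on a deterministic property of finite sets. For $x\in I$, put $u_j=(x_j-x)/h$ and define a random variable $Z_x\in(-1,1)$ as follows.
\begin{itemize}
\item If $p=1$, then $Z_x=u_j$ with probability proportional to $K(u_j)$.
\item If $p=2$, draw a pair $i<j$ with probability proportional to $(u_j-u_i)^2K(u_i)K(u_j)$, and then draw $Z_x$ uniformly on $[u_i,u_j]$.
\end{itemize}
Set $a(x)=\E Z_x$ and $d(x)=\E Z_x^2\in(0,1]$. The number $a(x)$ measures how far the window leans to one side. Where it vanishes, the fits of orders $\nu+1$ and $\nu$ give the same estimate of $m^{(\nu)}(x)$. The next lemma says that the windows cannot keep leaning for long unless $N$ is exponentially large.

\begin{lem}\label{balance}
Assume (A1). There is a constant $C_K$, depending only on $K$, such that for every admissible pair and every $\lambda\in(0,1]$, each closed interval $J\subset I$ of length at least $C_K\lambda^{-1}h\log N$ contains a point $x$ with
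\[
|a(x)|\le\lambda\,d(x).
\]
\end{lem}

\subsection{Optimal designs for the maximal risk}

From now on $\nu=1$ and $p=2$. Fix $L>0$ and let $\mathcal M$ be the class of $m\in C^4[0,1]$ with $\|m'''\|_\infty\le L$ and $\|m^{(4)}\|_\infty\le L$. Four derivatives is the smoothness assumed in \cite{bd11} for $p=2$. Define
\[
\mathcal R(n,N)=\inf_{(D,h)}\ \sup_{m\in\mathcal M}\ \sup_{x\in I}\ \MSE_1(x),
\]
where the infimum runs over the admissible pairs with $N$ points. With $\|\cdot\|$ denoting the $L^2$ norm, we also put
\[
W_K(v)=\frac{\int_v^1uK(u)\,du}{\int u^2K(u)\,du},\qquad
e(K)=\Big(\frac{125}{9}\,\|W_K\|^4\int v^2W_K(v)\,dv\Big)^{2/5}.
\]

Our constructions use the densities
\begin{equation}\label{zigzag}
f_{h,\ell}(x)\ \propto\ \exp\big\{\theta\,\mathrm{dist}(x,2\ell\mathbb Z)/h\big\},\qquad x\in[0,1],\quad 0<\ell\le1.
\end{equation}
Here $\theta>0$ depends only on $K$. It is chosen so that the least squares quadratic approximation of $u^3$, for the weight $K(u)e^{\theta u}$, has zero slope at the origin. Such a $\theta$ exists by Lemma \ref{tilt} below. The logarithm of $f_{h,\ell}$ rises and falls linearly on consecutive intervals of length $\ell$, and $f_{h,1}(x)\propto e^{\theta x/h}$. Removing a bias term by an off-center fit is the idea of Choi and Hall \cite{ch98}. In \eqref{zigzag} the asymmetry comes from the design, and the estimator is unchanged.

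\begin{thm}\label{t2}
Assume (A1)--(A2) and $Nn^{-1/5}\to\infty$. Then
\[
\mathcal R(n,N)\asymp
\begin{cases}
n^{-4/5}&\text{if }\log N\le n^{2/15},\\
(\log N)^{-6}&\text{if }n^{2/15}\le\log N\le n^{1/7},\\
n^{-6/7}&\text{if }\log N\ge n^{1/7}.
\end{cases}
\]
The equidistant design attains the first rate, and the design generated by $f_{h,1}$ attains the other two. If $\log N=o(n^{2/15})$, then
\[
C_*\le\liminf n^{4/5}\mathcal R(n,N)\le\limsup n^{4/5}\mathcal R(n,N)\le e(K)\,C_*,
\]
where $C_*=\big(\frac{81}{5120}L^2\max_I\alpha^4\big)^{1/5}$. The last bound holds for the equidistant design.
\end{thm}

\begin{rem}
For the Epanechnikov kernel, $W_K(v)=\frac{15}{16}(1-v^2)^2$ and $e(K)=(3125/3087)^{2/5}<1.005$. The equidistant design is then asymptotically within $0.5\%$ of the best design whenever $Nn^{-1/5}\to\infty$ and $\log N=o(n^{2/15})$.
\end{rem}

\subsection{Optimal designs for the integrated risk}

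The points supplied by Lemma \ref{balance} can be sparse, and the integrated risk benefits from this.

\begin{thm}\label{t3}
Assume (A1)--(A2), $N\ge n$ and $\log N=o(n^{1/6})$. Let $m\in C^4[0,1]$.
\begin{enumerate}
\item[1.] Take $h=(n^{-1}\log N)^{1/5}$, $\ell=h\log N/(2\theta)$, and the design generated by $f_{h,\ell}$. This pair is admissible for large $n$. It satisfies
\begin{equation}\label{regular}
h\log N\to0,\qquad \sup_{x\in I}\Var(\hat m_1(x))=O\Big(\frac1{nh}\Big),
\end{equation}
and
\[
\int_I\MSE_1(x)\,dx=O\big(n^{-4/5}(\log N)^{-1/5}\big).
\]
\item[2.] Suppose that $K$ is log-concave and that $m'''\not\equiv0$ on $I$. Then every sequence of admissible pairs satisfying \eqref{regular} has
\[
\liminf\ n^{4/5}(\log N)^{1/5}\int_I\MSE_1(x)\,dx>0.
\]
\end{enumerate}
\end{thm}

\begin{rem}
The variance condition in \eqref{regular} holds for the designs of \cite{bd11}. The triangular, Epanechnikov, biweight and tricube kernels are log-concave. By part 1 and Fatou's lemma, one cannot take $\xi_n=\xi$ in the second part of Theorem \ref{t1}.
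\end{rem}

\section{Discussion}

With functional data, the local quadratic estimator of $m'$ can be made to gain one order in bias through the design alone, at no cost in the order of its variance. The cost appears in the number of points. With $N$ points, the gain can be sustained over about $\log N$ bandwidths and no longer. This accounts for the transition in Theorem \ref{t2} and for the logarithm in Theorem \ref{t3}.

The results describe the limits of design optimization, and we do not claim that \eqref{zigzag} helps at moderate sample sizes. A local cubic fit on a sufficiently fine equidistant grid of polynomial size already attains $n^{-6/7}$ on $\mathcal M$. For the maximal risk, raising the order of the fit is therefore exponentially cheaper than changing the design.

Two questions remain open. We do not know whether the variance condition can be removed from the second part of Theorem \ref{t3}. We also have no analogue of Lemma \ref{balance} for $p\ge3$. Its proof uses that a product of two translates of an even kernel has a center of symmetry, which generally fails for three translates.

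\section*{Appendix: Proofs}

The letters $c,c',C$ denote positive constants that do not depend on $n$, $N$, $h$, $x$ or the design. We often measure position in bandwidths, writing $t_j=x_j/h$ and $y=x/h$, so that $u_j=t_j-y$.

\subsection*{Proof of Lemma \ref{balance}}

For $p=1$, the function $a$ is the mean shift of the design, which is known to point up the gradient of a kernel sum \cite{c95}. The argument below is a weighted version of this fact that also applies to pairs.

We may assume that $|J|=Th$ with $T=C_K\lambda^{-1}\log N$. Since $N\ge2$, we have $T\ge5$ once $C_K$ is large. Suppose that $|a|>\lambda d$ on all of $J$. As $a$ is continuous, it has constant sign on $J$. After a reflection and a translation, we have $a>\lambda d$ for all $y\in[0,T]$.

Let $S$ run over the subsets of $\{t_1,\dots,t_N\}$ with $p$ elements and diameter less than $2$. Denote the midpoint of $S$ by $z_S$ and half its diameter by $r_S$. Put
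\[
k_S(s)=K(s)\quad(p=1),\qquad k_S(s)=4r_S^2K(s+r_S)K(s-r_S)\quad(p=2).
\]
Each $k_S$ is even, is bounded by $C$, and vanishes outside $(-1,1)$. In the definition of $Z_x$, the set $S$ is drawn with probability proportional to $k_S(z_S-y)$. Given $S$, the variable $Z_x$ has mean $z_S-y$ and second moment at least $(z_S-y)^2$. Hence
\[
\sum_Sk_S(z_S-y)\big\{(z_S-y)-\lambda(z_S-y)^2\big\}>0,\qquad 0\le y\le T.
\]
Multiply by $e^{-\lambda y/2}$ and integrate over $[0,T]$. This gives $\sum_SA_S>0$, where
\[
A_S=e^{-\lambda z_S/2}\int_{z_S-T}^{z_S}(s-\lambda s^2)\,e^{\lambda s/2}\,k_S(s)\,ds .
\]

Suppose first that $z_S\le T-1$. Whenever the range of integration contains a point $s\in(0,1)$, it also contains $-s$. Since $\sinh z\le z\cosh z$ for $z\ge0$, these two points together contribute $k_S(s)$ times
\[
2s\sinh(\lambda s/2)-2\lambda s^2\cosh(\lambda s/2)\le-\lambda s^2 .
\]
The unpaired points of $(-1,1)$ are negative, and the integrand is nonpositive there. Thus $A_S\le0$. If in addition $z_S\ge1$, then
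\begin{equation}\label{negative}
A_S\le-\lambda e^{-\lambda z_S/2}\int_0^1s^2k_S(s)\,ds.
\end{equation}

If $z_S>T-1$, bounding the integrand gives $A_S\le Ce^{-\lambda T/2}$. There are at most $N^2$ such sets.

We now find one set with $A_S\le-c\lambda$. Admissibility at $y=2$ gives a design point $t\in(1,3)$. For $p=1$, take $S=\{t\}$. For $p=2$, the inequality $a>0$ at $y=t+\frac12$ gives a design point $t'\in(t+\frac12,t+\frac32)$. Take $S=\{t,t'\}$, so that $\frac14<r_S<\frac34$. In both cases $1<z_S<4$, and by (A1) the integral in \eqref{negative} is bounded below by a positive constant depending only on $K$.

Altogether,
\[
c\lambda\le CN^2e^{-\lambda T/2}=CN^{2-C_K/2},
\]
where $c$ and $C$ do not depend on $C_K$. The windows centered at $y=0,2,4,\dots$ in $[0,T]$ are disjoint and each contains a design point. Hence $T\le2N$ and $\lambda\ge1/(2N)$. We obtain $N^{C_K/2-3}\le2C/c$, which is false for large $C_K$. $\square$

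\subsection*{Bias and variance on an arbitrary design}

By (A2), for $x\in I$ and $|s|,|t|\le h$ we can write
\begin{equation}\label{cov}
\rho(x+s,x+t)=\rho(x,x)+b_x(s+t)-\tfrac12\alpha(x)|s-t|+\Gamma_x(s,t),
\end{equation}
where $b_x$ is the average of $\rho^{(0,1)}(x,x^-)$ and $\rho^{(0,1)}(x,x^+)$. The remainder is continuous and symmetric, and $\Gamma_x(0,0)=0$. Off the diagonal, its derivative in $t$ equals $\rho^{(0,1)}(x+s,x+t)-\rho^{(0,1)}(x,x^\pm)$, with the sign of $t-s$. By uniform continuity, $\Gamma_x$ is $\omega(h)$-Lipschitz in each variable, where $\omega(h)\to0$ as $h\to0$ and $\omega$ does not depend on $x$.

We use Jacobi's formula for least squares, which follows from Cramer's rule and the Cauchy--Binet identity (see \cite{w86}). Let $\mu$ be a finite measure on $[-1,1]$ with at least $k$ support points. The $L^2(\mu)$ projection of $g$ on the polynomials of degree less than $k$ is the expectation of the polynomial interpolating $g$ at random nodes $U_1,\dots,U_k$. The law of the nodes has density proportional to $\prod_{i<j}(U_i-U_j)^2$ with respect to $\mu^{\otimes k}$.

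For a measure $\mu$ with at least three support points, let $\Lambda_\mu(g)$ be the slope at $0$ of the quadratic projection of $g$. There is a polynomial $q$ of degree at most $2$ with $\Lambda_\mu(g)=\int gq\,d\mu$. Put $W_\mu(v)=\int_{(v,1]}q\,d\mu$. Since $\int q\,d\mu=0$ and quadratics are reproduced, we have, for $g\in C^1$,
\[
\Lambda_\mu(g)=\int_{-1}^1g'W_\mu,\qquad \int W_\mu=1,\qquad \int vW_\mu(v)\,dv=0 .
\]
We write $W_x$ for $W_\mu$ when $\mu=\sum_jK(u_j)\delta_{u_j}$. With $w_j=q(u_j)K(u_j)$,
\begin{equation}\label{rep}
\hat m_1(x)=\frac1h\sum_jw_j\bar Y_j,\qquad \E\,\hat m_1(x)=\int_{-1}^1m'(x+hv)W_x(v)\,dv .
\end{equation}

\begin{lem}\label{bv}
Assume (A1)--(A2), $p=2$ and $m\in C^3[0,1]$. Let $\omega_m$ be the modulus of continuity of $m'''$. For every admissible pair and every $x\in I$,
\begin{gather}
\big|\Bias(\hat m_1(x))-\tfrac12h^2m'''(x)d(x)\big|\le h^2\big\{\omega_m(h)d(x)+\|m'''\|_\infty|a(x)|\big\},\label{bias}\\
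\big(d(x)+2|a(x)|\big)\,\|W_x\|^4\ge9/125,\label{epa}\\
\big|\,nh\,\Var(\hat m_1(x))-\alpha(x)\|W_x\|^2\big|\le4\omega(h)\|W_x\|^2 .\label{var}
\end{gather}
\end{lem}

\begin{proof}
We drop $x$ from the notation. Let $\psi$ be Lipschitz on $[-1,1]$, and let $g'=\psi$. By Jacobi's formula with $k=2$, the slope of the linear projection of $g$ is $\E\psi(Z)$. In particular, the monic orthogonal polynomial $\pi_2$ of degree $2$ has $\pi_2'(0)=-2a$.

The quadratic projection of $g$ is the linear one plus $\gamma\pi_2$, where $\gamma$ is its leading coefficient. By Jacobi's formula with $k=3$, $\gamma$ is an average of second divided differences of $g$. Thus $|\gamma|\le\mathrm{Lip}(\psi)/2$, and
\begin{equation}\label{compare}
\Big|\int\psi W-\E\psi(Z)\Big|\le|a|\,\mathrm{Lip}(\psi).
\end{equation}

Take $\psi(v)=m'(x+hv)-m'(x)-hv\,m''(x)$. Then $\int\psi W$ is the bias, and $\mathrm{Lip}(\psi)\le h^2\|m'''\|_\infty$. Taylor's formula applied to $\E\psi(Z)$ gives \eqref{bias}.

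Inequality \eqref{epa} extends the bound of Epanechnikov \cite{e69} to the signed function $W$. Put $B=d+2|a|$ and take $\psi(v)=(5B-v^2)_+$, which is $2$-Lipschitz on $[-1,1]$. By \eqref{compare} and the Cauchy--Schwarz inequality,
\[
4B=5B-d-2|a|\le\int\psi W\le\big\{\tfrac{16}{15}(5B)^{5/2}\big\}^{1/2}\|W\| .
\]
This rearranges to \eqref{epa}.

For \eqref{var}, note that the sequence $(w_j)$ changes sign at most twice. The step function $W$ starts and ends at zero, and it has at most three monotone stretches. Therefore each of the sets $J_z=\{W>z\}$ for $z>0$, and $J_z=\{W<z\}$ for $z<0$, is empty or is an interval with endpoints among the $u_j$. Let $g[J]$ be the increment of $g$ across $J$. Since $W=\int\mathrm{sgn}(z)1_{J_z}\,dz$, we have
\[
\sum_jw_jg(u_j)=\int\mathrm{sgn}(z)\,g[J_z]\,dz
\]
for smooth $g$. The identity extends to all $g$, because it involves only the values $g(u_j)$.

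Apply it in both variables to
\[
nh^2\,\Var(\hat m_1(x))=\sum_{i,j}w_iw_j\,\rho(x_i,x_j),
\]
and insert \eqref{cov}. The affine terms vanish. The double increment of $-\frac12|s-t|$ over a product of two intervals is the length of their intersection, so the kink contributes $\alpha h\|W\|^2$. The contribution of $\Gamma$ is at most
\[
2\omega(h)h\iint\min(|J_z|,|J_{z'}|)\,dz\,dz'=2\omega(h)h\int_0^\infty\big(M_+(l)+M_-(l)\big)^2dl
\]
in absolute value, where $M_\pm(l)$ is the measure of $\{z:\pm z>0,\ |J_z|>l\}$. The intervals with indices of the same sign are nested. Hence $\int M_\pm^2=\|W_\pm\|^2$, where $W_\pm$ are the positive and negative parts of $W$. The last display is thus at most $4\omega(h)h\|W\|^2$.
\end{proof}

\subsection*{Proof of Theorem \ref{t1}}

Put $\lambda_n=(h\log N)^{1/2}\to0$. For large $n$, apply Lemma \ref{balance} to a subinterval of $I$ that contains $\xi$ and has length $C_K\lambda_n$. This gives $\xi_n\to\xi$ with $|a|\le\lambda_nd\le d$ at $\xi_n$. Below, $a$, $d$, $Z$ and $W$ are evaluated at $\xi_n$. Note that $h\to0$.

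\emph{Part 1.} The local linear estimator gives $\bar Y_j$ the weight
\[
\mathbb P(Z=u_j)\,\frac{d-au_j}{d-a^2}.
\]
These weights are nonnegative because $|a|\le d$. They therefore define a random variable $U$ on the points $u_j$, with $\E U=0$. Let $U'$ be an independent copy, and put $\sigma=h(\E U^2)^{1/2}$. The bias equals $\frac12\sigma^2(m''(\xi)+o(1))$. If $F^{-1}$ is the quantile function of $hU$, the classical bound on the mean difference reads
\[
h\,\E|U-U'|=2\int_0^1(2z-1)F^{-1}(z)\,dz\le\frac{2\sigma}{\sqrt3}.
\]
Also $|\E\,\Gamma_{\xi_n}(hU,hU')|\le2\omega(h)\sigma$. It follows from \eqref{cov} that
\[
\MSE_0(\xi_n)-\frac{\rho(\xi_n,\xi_n)}n\ge\big(m''(\xi)^2+o(1)\big)\frac{\sigma^4}4-\Big(\frac{\alpha(\xi)}{\sqrt3}+o(1)\Big)\frac\sigma n .
\]
For $A,B>0$, the minimum of $A\sigma^4/4-B\sigma$ is $-\frac34B^{4/3}A^{-1/3}$. This gives the first bound.

\emph{Part 2.} Put $\sigma=h\sqrt d$. By \eqref{bias}, the bias equals $\frac12\sigma^2(m'''(\xi)+o(1))$. By \eqref{epa}, $\|W\|^2/h\ge(3-o(1))/(5^{3/2}\sigma)$. With \eqref{var}, we obtain
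\[
\MSE_1(\xi_n)\ge(1-o(1))\Big\{\frac{m'''(\xi)^2\sigma^4}{4}+\frac{3\alpha(\xi)}{5^{3/2}n\sigma}\Big\}.
\]
The minimum of $A\sigma^4/4+B/\sigma$ is $\frac54A^{1/5}B^{4/5}$, and $(5/4)^5(3/5^{3/2})^4=81/5120$. $\square$

\subsection*{The tilted designs}

Put $\beta(x)=\int v^2W_x(v)\,dv$. For $m\in C^4[0,1]$, formula \eqref{rep} gives
\begin{equation}\label{upper}
|\Bias(\hat m_1(x))|\le\tfrac12h^2\|m'''\|_\infty|\beta(x)|+\tfrac13h^3\|m^{(4)}\|_\infty\|W_x\|_\infty .
\end{equation}

\begin{lem}\label{tilt}
Assume (A1).
\begin{enumerate}
\item[(i)] There is $\theta>0$ such that $\Lambda_\mu(u^3)=0$ for both measures $\mu(du)=K(u)e^{\pm\theta u}du$.
\item[(ii)] Let the design be generated by $f\equiv1$ or by $f=f_{h,\ell}$. Suppose that $h\to0$ and $\delta=(Nh\min f)^{-1}\to0$. Then the pair is eventually admissible, and $\sup_{x\in I}\|W_x\|_\infty=O(1)$. If $f\equiv1$, then $\sup_{x\in I}\|W_x-W_K\|_\infty=O(\delta)$. If $f=f_{h,\ell}$, then $\beta(x)=O(\delta)$ uniformly over the $x\in I$ with $\mathrm{dist}(x,\ell\mathbb Z)\ge h$.
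\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\mu(du)=K(u)e^{\theta u}du$. The quadratic interpolating $u^3$ at $U_1,U_2,U_3$ is $u^3-\prod_i(u-U_i)$. Jacobi's formula therefore gives
\[
3\int v^2W_\mu(v)\,dv=\Lambda_\mu(u^3)=-\E(U_1U_2+U_1U_3+U_2U_3).
\]
This is continuous in $\theta$. It is positive at $\theta=0$, where $W_\mu=W_K\ge0$. The law of the nodes is the law at $\theta=0$, reweighted by $e^{\theta(U_1+U_2+U_3)}$. Its support contains $(1,1,1)$, so it concentrates at that point as $\theta\to\infty$. Thus $\Lambda_\mu(u^3)\to-3$, and a positive root $\theta$ exists. By reflection, $-\theta$ is also a root.

(ii) The function $t\mapsto\#\{j:x_j\le t\}/(N-1)$ differs from $\int_0^tf$ by at most $1/(N-1)$. The functions $\varphi(u)=u^kK(u)1_{\{u>v\}}$, with $0\le k\le4$ and $|v|\le1$, have uniformly bounded variation. Integration by parts gives
\[
\frac{1}{(N-1)hf(x)}\sum_j\varphi(u_j)=\int_{-1}^1\varphi(u)\frac{f(x+hu)}{f(x)}\,du+O(\delta),
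\]
uniformly in $x\in I$ and $v$. The ratio in the integral lies between $e^{-\theta}$ and $e^{\theta}$. Hence the $3\times3$ moment matrix of $\mu(du)=K(u)f(x+hu)f(x)^{-1}du$ and its inverse are uniformly bounded. For small $\delta$, the same holds for the normalized discrete moment matrix, which proves admissibility.

Multiplying a measure by a constant does not change $W_\mu$. Therefore $W_x=W_\mu+O(\delta)$ uniformly, and $W_\mu$ is uniformly bounded. If $f\equiv1$, then $W_\mu=W_K$. If $f=f_{h,\ell}$ and $\mathrm{dist}(x,\ell\mathbb Z)\ge h$, then $\mu$ is one of the two measures in (i).
\end{proof}

\subsection*{Proof of Theorem \ref{t2}: upper bounds}

For the equidistant design and $h\asymp n^{-1/5}$, we have $Nh\to\infty$. By Lemma \ref{tilt}, \eqref{var} and \eqref{upper}, the maximal risk is at most
\[
(1+o(1))\Big\{\frac{L^2h^4}{4}\Big(\int v^2W_K\Big)^2+\frac{\|W_K\|^2\max_I\alpha}{nh}\Big\}.
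\]
The minimum over $h$ of the expression in braces is $e(K)C_*n^{-4/5}$.

Now take $f=f_{h,1}$ with $h=\max\{n^{-1/7},(\theta+2)/\log N\}$. Then $\min f\ge e^{-\theta/h}$ and $N\ge e^{(\theta+2)/h}$, so that $\delta\le h^{-1}e^{-2/h}\le h$. For large $n$, every $x\in I$ has $\mathrm{dist}(x,\mathbb Z)\ge h$. The same three results bound the maximal risk by
\[
C\Big(h^6+\frac1{nh}\Big)=O\big((\log N)^{-6}+n^{-6/7}\big).\qquad\square
\]

\subsection*{Proof of Theorem \ref{t2}: lower bounds}

We first show that no design, whatever its size, gains more than one order in bias.

\begin{lem}\label{sat}
Assume (A1) and $p=2$. Every admissible pair satisfies
\[
\sup_{m\in\mathcal M}\ \sup_{x\in I}|\Bias(\hat m_1(x))|\ge cLh^3,
\]
where $c>0$ depends only on $K$.
\end{lem}

\begin{proof}
Choose three points $y_1<y_2<y_3$ of $I/h$ with spacing $1/4$. Let $\Lambda_i(g)$ be the slope at $y_i$ of the quadratic fitted to the values $g(t_j)$ with weights $K(t_j-y_i)$. For smooth, compactly supported $g$, put $|g|_*=\max(\|g'''\|_\infty,\|g^{(4)}\|_\infty)$. Write the supremum in the lemma as $\eta Lh^3$. Since $h\le1$, the function $m(x)=Lh^4g(x/h)/|g|_*$ belongs to $\mathcal M$. Hence
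\begin{equation}\label{eta}
|\Lambda_i(g)-g'(y_i)|\le\eta\,|g|_*,\qquad i=1,2,3.
\end{equation}

Fix a smooth function $\chi$, supported in $[-\frac1{16},\frac1{16}]$ and equal to $1$ near $0$. Put $\chi_i=\chi(\cdot-y_i)$, $B_i=[y_i-\frac1{16},y_i+\frac1{16}]$, and
\[
V_i=\min_{z}\sum_j(t_j-z)^2\chi_i(t_j)^2 .
\]
The minimum is attained at some $z_i\in B_i$. From now on, $i$ is an index for which $V_i$ is smallest.

Write $\Lambda_i(g)=\sum_jg(t_j)q(t_j)K(t_j-y_i)$ with $q$ of degree at most $2$. Let $Q$ be the maximum of $|q'|$ on the window $[y_i-1,y_i+1]$. Then
\[
0<\sum_jq(t_j)^2K(t_j-y_i)=\Lambda_i(q)=q'(y_i)\le Q .
\]
Since $\Lambda_i(1)=0$, the polynomial $q$ has a zero in the window. Thus $|q|\le2Q$ and $|q''|\le Q$ there.

Apply \eqref{eta} to $g(t)=(t-z_i)\chi_i(t)$, for which $g'(y_i)=1$ and $|g|_*\le C$. If $C\eta\ge1/2$, we are done. Otherwise $\Lambda_i(g)\ge1/2$, and the Cauchy--Schwarz inequality gives
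\begin{equation}\label{QV}
\tfrac14\le\|K\|_\infty\,Q\,V_i .
\end{equation}

The two other intervals are at least $1/8$ apart. So one of them, say $B_l$, lies at distance at least $1/16$ from the zero of the affine function $q'$, if there is one. As the window has length $2$, the function $q'$ has constant sign on $B_l$ and $|q'|\ge Q/33$ there. A weighted variance is a weighted sum of squared pairwise differences. Consequently,
\[
\sum_jq(t_j)^2\chi_l(t_j)^2\ge\min_z\sum_j(q(t_j)-z)^2\chi_l(t_j)^2\ge(Q/33)^2V_l .
\]
Now apply \eqref{eta} to $g=q\chi_l^2$, for which $g'(y_i)=0$ and $|g|_*\le CQ$. On $B_l$ we have $|t-y_i|\le9/16$, so $K(t-y_i)\ge c$. Using $V_l\ge V_i$ and \eqref{QV}, we find
\[
C\eta Q\ge\Lambda_i(g)\ge cQ^2V_l\ge c'Q .
\]
Thus $\eta$ is bounded below.
\end{proof}

Let $r$ be the maximal risk of an admissible pair. Lemma \ref{sat} gives $r\ge ch^6$. We may therefore assume that $h$ is small enough for $8\omega(h)\le\min_I\alpha$, since otherwise $r$ is bounded away from zero. Then \eqref{var} gives $\Var(\hat m_1(x))\ge c\|W_x\|^2/(nh)$ on $I$.

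If $4C_Kh\log N>|I|$, then $r\ge ch^6\ge c'(\log N)^{-6}$. Otherwise Lemma \ref{balance} gives a point $x\in I$ with $|a|\le d/4$. For $m(t)=Lt^3/6$, the bias at that point is at least $Lh^2d/4$, by \eqref{bias}. Using \eqref{epa} and writing $\sigma=h\sqrt d$, we get
\[
r\ge c\big(\sigma^4+(n\sigma)^{-1}\big)\ge c'n^{-4/5}.
\]
In both cases, $r\ge c\min\{n^{-4/5},(\log N)^{-6}\}$.

Next, fix $x\in I$ and a smooth, compactly supported $\phi$ with $\phi'(0)>0$ and $|\phi|_*\le L$. Put $b=n^{-1/7}$ and $m(t)=b^4\phi((t-x)/b)$. Then $m\in\mathcal M$ and $m'(x)=b^3\phi'(0)$. By \eqref{rep},
\[
|\E\,\hat m_1(x)|\le b^3\|\phi'\|\,(b/h)^{1/2}\,\|W_x\| .
\]
So either the absolute bias is at least $b^3\phi'(0)/2$, or $\|W_x\|^2/h\ge c/b$. Hence $r\ge c\min\{b^6,(nb)^{-1}\}=cn^{-6/7}$. Together with the previous bound, this proves the three rates.

Finally, let $\log N=o(n^{2/15})$, and choose admissible pairs with $r\le(1+o(1))\mathcal R(n,N)$. Then $r=O(n^{-4/5})$, and Lemma \ref{sat} forces $h=O(n^{-2/15})$. Thus $h\log N\to0$. Apply Theorem \ref{t1} with $m(t)=Lt^3/6$ and a point $\xi$ that maximizes $\alpha$ on $I$. It gives $\liminf n^{4/5}r\ge C_*$. $\square$

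\subsection*{Proof of Theorem \ref{t3}}

\emph{Part 1.} We have $h\log N=n^{-1/5}(\log N)^{6/5}\to0$, so $\ell\to0$. Moreover, $\min f\ge e^{-\theta\ell/h}=N^{-1/2}$ and $h^2N^{1/2}\ge1$, so $\delta\le h$. Lemma \ref{tilt} and \eqref{var} give admissibility and \eqref{regular}.

By \eqref{upper}, the bias is $O(h^3)$ where $\mathrm{dist}(x,\ell\mathbb Z)\ge h$. It is $O(h^2)$ on the rest of $I$, which has measure $O(h/\ell)=O(1/\log N)$. Since $h^2\log N\to0$, the integrated risk is
\[
O\Big(h^6+\frac{h^4}{\log N}+\frac1{nh}\Big)=O\big(n^{-4/5}(\log N)^{-1/5}\big).
\]

\emph{Part 2.} Regard $a$ as a function of $y=x/h$. We first show that
\begin{equation}\label{mono}
y\mapsto a(y)+y\quad\text{is nondecreasing on }I/h .
\end{equation}
This is a form of Markov's theorem on the zeros of orthogonal polynomials \cite[Section 6.12]{s75}, and we give the short argument.

The number $2(a(y)+y)$ is the slope of the line fitted to the values $t_j^2$ with weights $k_j=K(t_j-y)$. For a fixed admissible pair, it is a Lipschitz function of $y$. For almost every $y$, the weights inside the window satisfy $dk_j/dy=k_j\gamma(t_j)$, and the others have derivative zero. Here $\gamma(t)=-(\log K)'(t-y)$, defined with the right derivative, is nondecreasing in $t$. Let $\pi_1,\pi_2$ be the monic orthogonal polynomials in $t$ for these weights. Differentiating the normal equations gives
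\[
2\big(a'(y)+1\big)\sum_jk_j\pi_1(t_j)^2=\sum_jk_j\gamma(t_j)\pi_1(t_j)\pi_2(t_j).
\]
The zeros $\zeta_1<\zeta_2$ of $\pi_2$ lie in the window, and the zero of $\pi_1$ lies between them. So $\pi_1$ is a convex combination of $t-\zeta_1$ and $t-\zeta_2$. By orthogonality,
\[
\sum_jk_j\gamma(t_j)(t_j-\zeta_1)\pi_2(t_j)=\sum_jk_j\big(\gamma(t_j)-\gamma(\zeta_2)\big)(t_j-\zeta_2)(t_j-\zeta_1)^2\ge0 .
\]
The same holds with the two zeros exchanged. This proves \eqref{mono}.

In the rest of the proof, $n$ is large, and constants may depend on $m$ and on the bound in \eqref{regular}. By \eqref{var} and \eqref{regular}, $\|W_x\|$ is bounded on $I$. Then \eqref{epa} gives $d+2|a|\ge c$ on $I$. Fix an interval $J\subset I$ of positive length on which $|m'''|$ is bounded away from zero. By \eqref{bias}, there is a fixed $\eta\in(0,1)$ such that
\begin{equation}\label{badset}
|\Bias(\hat m_1(x))|\ge ch^2\quad\text{on the set }G=\{x\in J:|a|\le\eta\}.
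\end{equation}

Since $h\log N\to0$, the interval $J$ contains at least $c/(h\log N)$ disjoint blocks, each made of three consecutive intervals of length $2C_K\eta^{-1}h\log N$. By Lemma \ref{balance} and $d\le1$, the first and third intervals of a block each contain a point with $|a|\le\eta/2$. These two points are at least $h$ apart.

If $|a|\le\eta$ everywhere between them, the block meets $G$ in a set of measure at least $h$. Otherwise, somewhere between them, $a$ descends from $\eta$ to $\eta/2$ or from $-\eta/2$ to $-\eta$, while staying between these two levels. By \eqref{mono}, such a descent occupies an interval of length at least $\eta h/2$ in the variable $x$. Summing over the blocks shows that $G$ has measure at least $c/\log N$.

Finally, $\int W_x=1$ implies $\|W_x\|^2\ge1/2$, so the variance is at least $c/(nh)$ on $I$. With \eqref{badset}, we conclude that
\[
\int_I\MSE_1(x)\,dx\ge c\Big(\frac{h^4}{\log N}+\frac1{nh}\Big)\ge c'\,n^{-4/5}(\log N)^{-1/5}.\qquad\square
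\]

\end{document}
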